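\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\hP}{\widehat{P}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
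\newtheorem{df}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{fact}[thm]{Fact}

\title{Local controllability along recurrent trajectories\\ via higher derivatives of the end-point map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a smooth control-affine system is locally controllable along a given trajectory, in a fixed time and with arbitrarily small changes of the control. We prove that in large time the strong accessibility rank condition suffices in two situations: when the control and sufficiently many derivatives of its flow are recurrent, and when the trajectory is periodic with no positive uncontrollable Floquet multiplier. The corank and the order of degeneracy are arbitrary, and we determine the reachable jets of every order.

For controllable invariant systems on compact semisimple Lie groups, recurrence of the control is enough. Hence in every controllable closed finite-level quantum system, a given constant, periodic or almost periodic control is not a trap for the standard objectives once the final time is large. For a constant control any time greater than $C/\gamma$ suffices, where $\gamma$ is the gap between distinct Bohr frequencies and $C$ depends only on the number of levels.

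At an equilibrium satisfying the rank condition, the Hautus test has to be checked only at real numbers, and the time is bounded explicitly in terms of the linearization. For a linear drift in dimension at least three, the two situations above are the only ones in which the rank condition at the origin is sufficient for all choices of the control fields.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{The problem}
Let $X_0,\dots,X_l$ be smooth vector fields on an $n$-dimensional manifold $M$, and consider the system
\begin{equation}\label{eqn:sys}\tag{$\Sigma$}
\dot q(t)=X_0(q(t))+\sum_{i=1}^l u_i(t)X_i(q(t)),\qquad q(0)=q_0 .
\end{equation}
Control-linear systems correspond to $X_0=0$. A basic question is whether the end-point map $\End^T\colon u\mapsto q(T)$ is open at a given control. For $X_0=0$ and $u=0$, the Chow--Rashevskii theorem gives a positive answer as soon as the Lie brackets span the tangent space. Along other trajectories this fails, as the system $\dot x=u$, $\dot z=x^2$ shows.

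The classical sufficient conditions therefore require some brackets to be compensated by others \cite{Sus83,Sus87,BS90}. Hermes \cite{Her96} obtained conditions for large time by reducing to the small-time controllability of a homogeneous approximation. The higher-order open mapping theorems of \cite{BMP,BMS} assume that an intrinsic differential is regular, which is hard to verify when both the order and the corank are large. Recurrence of the drift is known to give global controllability \cite{JS72,Lob74}. There, however, the time is not fixed, so nothing follows about the openness of a particular map $\End^T$.

J\'o\'zwikowski and Sikorski \cite{JoSi} proved that, in suitable \emph{adapted coordinates}, the jets of the end-point map of a control-linear system are trajectories of a graded, time-dependent control system. They computed this system on matrix groups, and interpreted the Goh conditions as its non-controllability in degree two. Here we address the opposite question: when is the system of jets as controllable as it can be, in all degrees at once?

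On the unitary group this question underlies the discussion of \emph{traps} in quantum control, that is, of local maxima of an objective which are not global \cite{RHR}. Pechen and Tannor \cite{PT} found controls which are traps to second order, and asked whether such controls are true traps. De Fouquieres and Schirmer \cite{dFS} constructed true traps for particular final times. Traps of arbitrarily high order were found in \cite{VP}, and further families were analyzed one by one in \cite{VMP,PV26}. In all these examples the control is constant.

\paragraph{Our results}
We prove a Chow--Rashevskii theorem along trajectories that return to themselves. Throughout, the only assumption on brackets is the rank condition \eqref{eqn:rc} below. It provides a flag $V^1\subset\dots\subset V^r=\T_{q_0}M$ associated with the trajectory, where $V^1$ is the space controlled by the linearization.

Theorem~\ref{thm:rec} states that \eqref{eqn:sys} is locally controllable in large time if the control and the $r$-jet of its flow are recurrent. Theorem~\ref{thm:per} gives the same conclusion for a periodic trajectory whose linearized return map has no positive eigenvalue on the quotients $V^{j}/V^{j-1}$ with $j$ even. It also allows the two assumptions to be combined. In both cases Theorem~\ref{thm:loop} identifies the curves in $M$ that lift to smooth curves of controls. In particular, for control-linear systems and for every $k$, the reachable set of the $k$-jet system of \cite{JoSi} is $V^1\times\dots\times V^k$ in suitable coordinates.

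In Subsection~\ref{ssec:groups} we apply this to controllable invariant systems on compact semisimple groups. With no genericity assumption, the end-point map is open at every recurrent control for all large $T$ (Theorem~\ref{thm:group}). Thus no recurrent control remains a trap in large time, whatever its order of degeneracy. For constant controls it is enough that $T>C/\gamma$, where $\gamma$ is the gap between distinct Bohr frequencies and $C$ depends only on the dimension. An example from \cite{dFS} shows that the order $1/\gamma$ is optimal.

In Subsection~\ref{ssec:equilibria} we treat equilibria. The classical linear test \cite{Hau69,Cor07} requires that $\operatorname{rank}(A-\lambda I,B)=n$ for all complex $\lambda$. By Theorem~\ref{thm:hautus}, under the rank condition it is enough to check \emph{real} $\lambda$. If the uncontrollable eigenvalues form $p$ non-real pairs with frequencies at least $\omega$, then the system is locally controllable in every time
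$$T>(3\cdot 2^{p-1}-2)\,\pi/\omega ,$$
regardless of the nonlinear terms. No weaker condition on the linearization suffices, and the time is optimal for $p=1$. Finally, for $n\geq3$, Theorem~\ref{thm:linear} classifies the linear drifts for which the rank condition at the origin always implies local controllability in large time. They are the matrices with no real eigenvalue and the matrices similar to skew-symmetric ones.

\paragraph{A remark about the origin of the ideas}
The passage to the flow of the reference control, and the study of jets through a control system, follow \cite{JoSi}. Graded approximations along a trajectory appear in \cite{BS90}. We use privileged coordinates \cite{Bel96,Jea14} and Krener's proof of accessibility \cite{Kre74}. Real eigenvalues play a similar role in Brammer's theorem on linear systems with positive controls \cite{Bra72}, and even degrees play a similar role in the Hermes--Sussmann condition \cite{Sus83}.

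The idea of waiting until the drift rotates a displacement of second or third order was used for the Korteweg--de Vries equation \cite{Cer07,CC09} and for the Schr\"odinger equation \cite{BM14}. The uniform time bound on compact groups comes from a discrete rotating wave approximation, carried out in a free nilpotent group. A related second-order phenomenon is the existence of conjugate points along all geodesics of left-invariant metrics on compact semisimple groups \cite{LLP}.

\paragraph{Notation: local controllability and the rank condition}
We fix a control $u\in L^1_{loc}([0,\infty),\R^l)$ and assume that its trajectory $q(t)$ exists for all $t\geq0$.

\begin{df}\label{df:lc}
System \eqref{eqn:sys} is \emph{locally controllable along $q$ in time $T$} if there is a finite-dimensional space $E\subset C_c^\infty((0,T),\R^l)$ with the following property. For every $\eps>0$, each point sufficiently close to $q(0)$ can be steered in time $T$ to each point sufficiently close to $q(T)$ by a control $u+v$ with $v\in E$ and $\|v\|<\eps$. If this holds for some $T$, we speak of local controllability \emph{in large time}.
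\end{df}

This property persists when $T$ is increased. It implies that $\End^T$ is open at $u$, whichever $L^p$ or $C^k$ norm is used to measure perturbations.

Let $\mathcal L_0$ be the smallest Lie algebra of vector fields which contains $X_1,\dots,X_l$ and is invariant under $\ad X_0$. The (strong accessibility) \emph{rank condition} reads
\begin{equation}\label{eqn:rc}\tag{RC}
\mathcal L_0(q_0)=\T_{q_0}M .
\end{equation}
If $X_0(q_0)=0$, this says that $X_0,\dots,X_l$ are bracket-generating at $q_0$. The symbol $j^k$ denotes the $k$-jet at $q_0$. A point is \emph{regular} for a map if the differential at this point is onto. We shall often use the fact that regular points and regular zeros survive $C^1$-small perturbations of the map.

\section{The graded system}\label{sec:graded}

\paragraph{Adapted coordinates}
Let $P^t$ be the flow of $X_0+\sum_iu_i(t)X_i$ from time $0$ to time $t$. For $t$ in a bounded interval it is defined on a common neighborhood of $q_0$, and its space derivatives are absolutely continuous in $t$. Put
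$$Y_i(t):=(P^t)^*X_i,\qquad i=1,\dots,l .$$
The trajectories corresponding to a control $u+v$ are the curves $P^t(x(t))$, where
\begin{equation}\label{eqn:adapted}
\dot x=\sum_i v_i(t)\,Y_i(t)(x).
\end{equation}
The adapted coordinates of \cite{JoSi} are the Taylor coefficients of $x(t)$ with respect to a parameter on which $v$ depends, see \cite[Lemma 3.4]{JoSi}.

Let $J^k$ be the finite-dimensional space spanned by the jets $j^kY_i(t)$, for all $i$ and all $t\geq0$. Let $V^j\subset\T_{q_0}M$ be spanned by the values of Lie brackets of length at most $j$ of the fields $Y_i(t)$, and put $V^0=0$. The factors of a bracket may be taken at different times.

\begin{lem}\label{lem:rank}
If \eqref{eqn:rc} holds, then $V^r=\T_{q_0}M$ for some $r$.
\end{lem}
\begin{proof}
Let $\mathfrak h$ be the Lie algebra of germs generated by all $Y_i(t)$. Let $\mathfrak k$ consist of the vector fields $Z$ on $M$ such that $j^k(P^t)^*Z\in j^k\mathfrak h$ for all $k$ and $t$. This is a Lie algebra containing $X_1,\dots,X_l$. For $Z\in\mathfrak k$, differentiation in $t$ gives
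$$j^k(P^t)^*\Big([X_0,Z]+\sum_iu_i(t)[X_i,Z]\Big)\in j^k\mathfrak h\qquad\text{for almost every }t .$$
Since $[X_i,Z]\in\mathfrak k$ for $i\geq1$, we get $j^k(P^t)^*[X_0,Z]\in j^k\mathfrak h$ for almost every $t$, and by continuity for every $t$. Hence $\mathcal L_0\subset\mathfrak k$. It remains to take $t=0$ and $k=0$.
\end{proof}

Until the end of Section~\ref{sec:main} we assume \eqref{eqn:rc}. The least $r$ as in the lemma will be called the \emph{step} of the trajectory.

\paragraph{Weights}
We need the following standard facts, see \cite[Sections 4, 5]{Bel96} or \cite[Chapter 2]{Jea14}.

\begin{fact}\label{fact:priv}
Let $Z_1,\dots,Z_d$ be smooth vector fields whose brackets define a flag $V^1\subset\dots\subset V^r=\T_{q_0}M$. Say that a function $f$ has \emph{order at least $k$} if $Z_{i_1}\cdots Z_{i_a}f(q_0)=0$ whenever $0\leq a<k$. There are coordinates
$$x=(x_1,\dots,x_r)\in N_1\oplus\dots\oplus N_r=\R^n$$
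centered at $q_0$, in which $V^j=N_{\leq j}:=N_1\oplus\dots\oplus N_j$, such that the dilations $\delta_sx=(sx_1,s^2x_2,\dots,s^rx_r)$ have the following properties.
\begin{enumerate}[(i)]
\item A smooth function $f$ has order at least $k$ if and only if $f(\delta_sx)=O(s^k)$.
\item As $s\to0$, the fields $s\,\delta_s^*Z_i$ converge to polynomial fields $\widehat Z_i$.
\item The fields $\widehat Z_i$ are bracket-generating at every point of $\R^n$. Their brackets of length greater than $r$ vanish.
\end{enumerate}
\end{fact}

Apply this to finitely many of the fields $Y_i(t)$ whose $r$-jets span $J^r$. Every other $Y_i(t)$ differs from a linear combination of these by a field with zero $r$-jet. Such a field affects neither the flag, nor the notion of order at least $k$ for $k\leq r$, nor the limit in (ii). So all the limits $\hY_i(t):=\lim_{s\to0}s\,\delta_s^*Y_i(t)$ exist, and we obtain the \emph{graded system}
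\begin{equation}\label{eqn:graded}\tag{$\widehat\Sigma$}
\dot x=\sum_iv_i(t)\,\hY_i(t)(x),\qquad x\in\R^n .
\end{equation}
The $N_j$-component of $\hY_i(t)$ is a homogeneous polynomial of weighted degree $j-1$ in $x_1,\dots,x_{j-1}$, and it depends linearly on $j^{j-1}Y_i(t)$. Hence \eqref{eqn:graded} is solved by successive integrations, and it projects to a system on $N_{\leq j}$. This truncated system is invariant under translations by vectors of $N_j$.

By a control \emph{of length $T$} we mean an element $v\in L^1([0,T],\R^l)$, extended by zero when needed. Let $\hE_j(v)\in N_{\leq j}$ be the end-point of the trajectory of the truncated system starting at $0$. The map $\hE_j$ is smooth on $L^1([0,T],\R^l)$, and
\begin{equation}\label{eqn:homog}
\hE_j(cv)=\delta_c\hE_j(v)\qquad\text{for all }c\in\R .
\end{equation}

\begin{df}
A \emph{regular $j$-loop} of length $T$ is a regular zero of $\hE_j$ in $L^1([0,T],\R^l)$.
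\end{df}

\begin{example}[A Martinet-type system, part 1]\label{ex:1}
Let $d\geq2$ be even, and consider the following relative of the running example of \cite{JoSi}:
$$\dot x=u,\qquad \dot z=\lambda z+x^d .$$
Here $x\in\R$, and either $z\in\R$ and $\lambda=0$, or $z\in\CC$ and $\lambda=i\omega$ with $\omega>0$. Along the zero trajectory
$$Y(t)=\pa_x-d\,x^{d-1}\Big(\int_0^te^{-\lambda\sigma}\dd\sigma\Big)\pa_z .$$
The step is $d$, the variable $x$ has weight $1$, and $z$ has weight $d$. Thus $\hY(t)=Y(t)$.
\end{example}

\paragraph{What a regular loop gives}
A single regular $r$-loop settles the controllability of jets of all orders. Put $\mathrm{Box}(s)=\{x : |x_j|\leq s^j\text{ for all }j\}$.

\begin{thm}\label{thm:loop}
Suppose that there is a regular $r$-loop of length $T$.
\begin{enumerate}[(i)]
\item System \eqref{eqn:sys} is locally controllable along $q$ in time $T$. More precisely, there are a space $E$ as in Definition~\ref{df:lc} and a constant $C$ such that, for small $s>0$, each point of $\mathrm{Box}(s)$ is steered to each point of $P^T(\mathrm{Box}(s))$ by a control $u+v$ with $v\in E$ and $\|v\|\leq Cs$.
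\item A germ of a smooth curve $s\mapsto P^T(x(s))$ equals $\End^T(u+v_s)$, for some smooth curve $v_s$ in $L^1$ with $v_0=0$, if and only if $x_j(s)=O(s^j)$ for all $j$.
\end{enumerate}
\end{thm}
\begin{proof}
By Taylor's formula, $s\,\delta_s^*Y_i(t)$ extends across $s=0$ to a field which is smooth in $(s,x)$, with all derivatives continuous in $(t,s,x)$. Let $F(s,y,w)$ be the value at time $T$ of the solution of
$$\dot x=\sum_iw_i(t)\,\big(s\,\delta_s^*Y_i(t)\big)(x),\qquad x(0)=y .$$
The map $F$ is smooth on an open subset of $\R\times\R^n\times L^1$ containing $\{s=0\}$, and $F(0,0,\cdot)=\hE_r$. Moreover, the control $sw$ steers \eqref{eqn:adapted} from $\delta_sy$ to $\delta_sF(s,y,w)$.

Take a regular $r$-loop and $n$ directions on which the differential of $\hE_r$ is onto. Approximate these $n+1$ controls by elements of $C_c^\infty((0,T),\R^l)$, and let $E$ be the span of the approximations. If they are close enough, then $\hE_r|_E$ has a regular zero. By the implicit function theorem, the equation $F(s,y,w)=y'$ has a bounded solution $w\in E$ for all $(s,y,y')$ in a neighborhood of zero. After multiplying $s$ by a constant this gives (i).

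If $v_s$ is smooth and $v_0=0$, then $v_s=s\,w(s)$ with $w$ smooth. Hence $x(s)=\delta_sF(s,0,w(s))$ and $x_j(s)=O(s^j)$. Conversely, a smooth curve with this property has the form $\delta_sy(s)$ with $y$ smooth. The set of values taken by $\hE_r$ at its regular points contains a neighborhood of $0$. By \eqref{eqn:homog} it is invariant under dilations, so it contains $y(0)$. The implicit function theorem gives a smooth solution of $F(s,0,w(s))=y(s)$, and we put $v_s=s\,w(s)$.
\end{proof}

\begin{rem}\label{rem:jets}
Write $x(s)=s\,q^{(1)}+\dots+s^kq^{(k)}+o(s^k)$. By (ii), the reachable $k$-jets are exactly those with $q^{(a)}\in V^a$ for every $a\leq k$. For $X_0=0$, this is the reachable set at time $T$ of the system in \cite[Theorem 5.3]{JoSi}, when the adapted coordinates are initialized by the chart $x$.
\end{rem}

\paragraph{Pulses}
Regular loops will be built from short pulses, by means of the next two lemmas.

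\begin{lem}\label{lem:pulses}
Let $0\leq t_1<\dots<t_L<T$, and consider the map
$$\Pi\colon\R^L\to N_{\leq j},\qquad \Pi(c)=e^{c_L\hY_{i_L}(t_L)}\circ\dots\circ e^{c_1\hY_{i_1}(t_1)}(0),$$
where the fields are truncated to $N_{\leq j}$. If $\Pi$ has a regular point, then $\hE_j$ has a regular point of length $T$. If $\Pi$ has a regular zero, then there is a regular $j$-loop of length $T$.
\end{lem}
\begin{proof}
Let $v_{c,\eps}$ be the control whose $i_a$-th component equals $c_a/\eps$ on $[t_a,t_a+\eps]$, for each $a$, and which is zero otherwise. Rescale each of these intervals to unit length. Since $\hY_i(t)$ is continuous in $t$, the maps $c\mapsto\hE_j(v_{c,\eps})$ converge to $\Pi$ in $C^1_{loc}$ as $\eps\to0$.
\end{proof}

\begin{lem}[cf.\ \cite{Kre74}]\label{lem:krener}
Let $\mathcal F_1,\dots,\mathcal F_d$ be bracket-generating families of complete vector fields on a $d$-dimensional manifold, and let $o$ be a point of it. There are $Z_a\in\mathcal F_a$ such that $c\mapsto e^{c_dZ_d}\circ\dots\circ e^{c_1Z_1}(o)$ has a regular point. If all the families are equal to $\mathcal F$, then some composition of $2d$ flows of fields from $\mathcal F$, applied to $o$, takes the value $o$ at a regular point.
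\end{lem}
\begin{proof}
Suppose that the composition of the first $a<d$ flows embeds an open subset of $\R^a$. The family $\mathcal F_{a+1}$ is bracket-generating, so one of its fields is not tangent to the image at some point. Composing with the flow of this field raises the rank to $a+1$. This proves the first claim. For the second, follow the $d$ flows by the same flows in the reverse order and with the opposite times.
\end{proof}

\section{Recurrent and periodic trajectories}\label{sec:main}

\paragraph{The idea}
System \eqref{eqn:graded} has no drift and its fields are bracket-generating. It differs from the setting of the Chow--Rashevskii theorem only because the fields must be used in chronological order. If each of them comes back at arbitrarily late times, this restriction disappears.

\begin{df}
The control $u$ is \emph{recurrent} if $u(\cdot+t_k)\to u$ in $L^1_{loc}([0,\infty),\R^l)$ for some sequence $t_k\to\infty$. The trajectory is \emph{recurrent of order $m$} if such a sequence can be chosen so that $j^mP^{t_k}$ converges to the $m$-jet of a local diffeomorphism fixing $q_0$.
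\end{df}

Constant, periodic and almost periodic controls are recurrent. In the language of \cite{JoSi}, recurrence of order $m$ means that the pair $(q,u)$ is recurrent and that the transformation of adapted coordinates of degree $m$, together with its inverse, is bounded along the return times. For example, if $X_0$ is a Killing field of a compact Riemannian manifold and $u=0$, then every trajectory is recurrent of every order, whatever the fields $X_1,\dots,X_l$ are.

\begin{lem}\label{lem:rec}
Let $1\leq m\leq r$. If the limit points of the curves $t\mapsto j^{m-1}Y_i(t)$, as $t\to\infty$, span $J^{m-1}$, then there is a regular $m$-loop. This assumption holds if the trajectory is recurrent of order $m$.
\end{lem}
\begin{proof}
The truncation of $\hY_i(t)$ to $N_{\leq m}$ is a linear function of $j^{m-1}Y_i(t)$. Hence the limit points of the truncated fields span the same space as the truncated fields themselves, and so they form a bracket-generating family. By Lemma~\ref{lem:krener}, there are limit points $Z_1,\dots,Z_L$ such that $e^{c_LZ_L}\circ\dots\circ e^{c_1Z_1}(0)$ has a regular zero. Choose successively $t_1<\dots<t_L$ and indices $i_a$ such that $\hY_{i_a}(t_a)$ is close to $Z_a$ on $N_{\leq m}$. The regular zero persists, and Lemma~\ref{lem:pulses} applies.

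Now let the trajectory be recurrent of order $m$, with $j^mP^{t_k}\to j^mQ$. We have $P^{t+t_k}=P^t_k\circ P^{t_k}$, where $P_k^t$ is the flow of the control $u(\cdot+t_k)$. For fixed $t$, the maps $P^t_k$ converge to $P^t$ with all derivatives near $q_0$. Therefore
$$j^{m-1}Y_i(t+t_k)\longrightarrow j^{m-1}Q^*Y_i(t).$$
The span of the limit points thus contains $Q^*J^{m-1}$, and it is contained in $J^{m-1}$. These two spaces have the same dimension, so all three coincide.
\end{proof}

Taking $m=r$ we obtain our first main result.

\begin{thm}\label{thm:rec}
Assume \eqref{eqn:rc}, and let $r$ be the step of the trajectory. If the trajectory is recurrent of order $r$, then the conclusions of Theorem~\ref{thm:loop} hold for all large $T$. In particular, \eqref{eqn:sys} is locally controllable along $q$ in large time.
\end{thm}

\begin{example}[A Martinet-type system, part 2]\label{ex:2}
In Example~\ref{ex:1} with $\lambda=0$ we have $P^t(x,z)=(x,z+tx^d)$. The zero trajectory is recurrent of order $r-1=d-1$, but $z$ never decreases. So the order in Theorem~\ref{thm:rec} cannot be lowered.

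Recurrence of the control cannot be omitted either. Take $\dot x=u_1$, $\dot z=u_2x^d$ and $u=(0,e^{-t})$. All jets of $P^t$ at the origin converge to invertible ones. Yet on each bounded interval, $z$ is non-decreasing for all controls uniformly close to $u$.
\end{example}

\paragraph{The graded return map}
Call $\theta>0$ a \emph{period} if $u(\cdot+\theta)=u$ and $q(\theta)=q_0$. By an \emph{equilibrium} we mean the case $u=0$, $X_0(q_0)=0$, in which every $\theta>0$ is a period. For the rest of this section the trajectory is periodic.

\begin{lem}\label{lem:return}
Let $\theta$ be a period. Then $\D_{q_0}P^\theta$ preserves each $V^j$, and so it induces an automorphism $L_j(\theta)$ of $V^j/V^{j-1}\simeq N_j$. The limit $\hP=\lim_{s\to0}\delta_s^{-1}P^\theta\delta_s$ is a polynomial diffeomorphism of $\R^n$. Its $N_j$-component is $L_j(\theta)x_j$ plus a homogeneous polynomial of weighted degree $j$ in $x_1,\dots,x_{j-1}$, and
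\begin{equation}\label{eqn:shift}
\hY_i(t+\theta)=\hP^*\hY_i(t).
\end{equation}
\end{lem}
\begin{proof}
Put $P=P^\theta$. Since $P^{t+\theta}=P^t\circ P$, we have $Y_i(t+\theta)=P^*Y_i(t)$. So $P^*$ maps $J^r$ into itself, and hence onto itself. It follows that $P$ and $P^{-1}$ preserve the flag and, for each $k\leq r$, the set of functions of order at least $k$. By Fact~\ref{fact:priv}(i), $x_j\circ P^{\pm1}\circ\delta_s=O(s^j)$. Thus the maps $\delta_s^{-1}P^{\pm1}\delta_s$ converge in $C^\infty_{loc}$ to mutually inverse polynomial maps, whose $N_j$-components are the parts of weighted degree $j$ of $x_j\circ P^{\pm1}$. Passing to the limit in $Y_i(t+\theta)=P^*Y_i(t)$ gives \eqref{eqn:shift}.
\end{proof}

Let $S_\theta v=v(\cdot-\theta)$ denote the delayed control. By \eqref{eqn:shift}, if $x(t)$ is a trajectory of \eqref{eqn:graded} for $v$, then $\hP^{-1}(x(t-\theta))$ is a trajectory for $S_\theta v$. The same holds for each truncation.

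\paragraph{Raising the degree by one}
We say that a control $v$ is \emph{$j$-vertical} if it is a regular point of $\hE_j$ and $\hE_j(v)\in N_j$. A regular $j$-loop is thus a $j$-vertical control with end-point zero. By convention, there is a regular $0$-loop of length $0$.

\begin{lem}\label{lem:step}
Let $1\leq j\leq r$.
\begin{enumerate}[(i)]
\item If there is a regular $(j-1)$-loop of length $T$, then there is a $j$-vertical control. At an equilibrium it can be chosen of any length greater than $T$.
\item Let $v$ be $j$-vertical of length $T$, let $\theta\geq T$ be a period, and let $c_0,\dots,c_k$ be real numbers, not all zero. Then $\sum_ac_aS_{a\theta}v$ is $j$-vertical of length $k\theta+T$, and
\begin{equation}\label{eqn:sum}
\hE_j\Big(\sum_{a=0}^kc_aS_{a\theta}v\Big)=\sum_{a=0}^kc_a^{\,j}\,L_j(\theta)^{-a}\,\hE_j(v).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
(i) The fields $\hY_i(t)$ span a finite-dimensional space. So there is a period $\theta'$ such that the fields with $t\in[0,\theta')$ already span it. At an equilibrium any $\theta'>0$ will do, because $j^rY_i(t)=e^{t\ad X_0}j^rX_i$ is analytic in $t$. By \eqref{eqn:shift}, the fields with $t\in[a\theta',(a+1)\theta')$ are bracket-generating for every integer $a\geq0$. Lemmas~\ref{lem:krener} and~\ref{lem:pulses} now give a regular point $w$ of $\hE_j$ of length $\theta=n\theta'$.

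Let $v$ be a regular $(j-1)$-loop of length $T$. Then $v$ is also a regular zero of the map $v'\mapsto\hE_{j-1}(S_\theta v')$. Hence for small $\eps\neq0$ there is a control $v'$ of length $T$ with
$$\hE_{j-1}(\eps w+S_\theta v')=0 .$$
By \eqref{eqn:homog}, $\eps w$ is a regular point of $\hE_j$. The remaining part of the control acts on $N_{\leq j}$ by a diffeomorphism, so $\eps w+S_\theta v'$ is regular as well.

(ii) The control $c_aS_{a\theta}v$ is supported in $[a\theta,a\theta+T]$ and steers $0$ to $c_a^{\,j}L_j(\theta)^{-a}\hE_j(v)\in N_j$. The truncated system commutes with translations by $N_j$, so these displacements add up. If $c_a\neq0$, then variations supported in $[a\theta,a\theta+T]$ already make the differential onto.
\end{proof}

\begin{thm}\label{thm:per}
Assume \eqref{eqn:rc}, let $\tau$ be a period, and let $0\leq m\leq r$. Suppose that the trajectory is recurrent of order $m$, and that $L_j(\tau)$ has no positive real eigenvalue for any even $j>m$. Then the conclusions of Theorem~\ref{thm:loop} hold for all large $T$.

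In particular, \eqref{eqn:sys} is locally controllable along $q$ in large time if $\D_{q_0}P^\tau$ has no positive real eigenvalue on $\T_{q_0}M/V^1$.
\end{thm}
\begin{proof}
There is a regular $m$-loop, by Lemma~\ref{lem:rec} if $m\geq1$ and by convention if $m=0$. Let $j>m$ and suppose that there is a regular $(j-1)$-loop. By Lemma~\ref{lem:step}(i) there is a $j$-vertical control $v$, of some length $T$. It suffices to make the sum \eqref{eqn:sum} vanish.

Take $\theta=K\tau\geq T$, where $K$ is a large prime, and put $R=L_j(\theta)^{-1}=L_j(\tau)^{-K}$. If $j$ is odd, the numbers $c_a^{\,j}$ are arbitrary. We take them to be the coefficients of the characteristic polynomial of $R$.

If $j$ is even, we need a non-zero polynomial with non-negative coefficients which annihilates $R$. Let $\lambda$ be an eigenvalue of $L_j(\tau)$. If $\lambda^K>0$, then $\lambda/|\lambda|$ is a root of unity of order exactly $K$. This excludes only finitely many primes, so we may assume that $R$ has no positive eigenvalue. Every eigenvalue $\nu$ of $R$ then has a power $\nu^b$, $b\geq1$, with $\re\nu^b\leq0$. The polynomial
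$$z^{2b}-2\re(\nu^b)\,z^b+|\nu|^{2b}$$
has non-negative coefficients and vanishes at $\nu$. The product of these polynomials over all eigenvalues, counted with multiplicity, annihilates $R$ by the Cayley--Hamilton theorem.

In both cases we get a regular $j$-loop, and by induction a regular $r$-loop. The last assertion is the case $m=0$, since every periodic trajectory is recurrent of order $0$.
\end{proof}

\section{Examples and applications}\label{sec:applications}

\subsection{Invariant systems on compact Lie groups}\label{ssec:groups}

\paragraph{The geometric setting}
Let $G$ be a compact connected semisimple matrix group of dimension $n$, and consider
\begin{equation}\label{eqn:group}
\dot g=\Big(A+\sum_iu_i(t)B_i\Big)g,\qquad g(0)=e .
\end{equation}
We assume that $A,B_1,\dots,B_l$ generate the Lie algebra $\g$, which is equivalent to controllability \cite{JS72}. Then $\mathcal L_0$ is an ideal of codimension at most one in $\g$. As $\g$ is semisimple, \eqref{eqn:rc} holds.

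The flow is $P^t(x)=g(t)x$, and $Y_i(t)$ is the right-invariant field of $\Ad_{g(t)}^{-1}B_i$, cf.\ \cite[Section 4.1]{JoSi}. So $V^1\subset\g$ is the span of these elements and $V^{j+1}=V^j+[V^1,V^j]$. In particular $r\leq n$.

\begin{thm}\label{thm:group}
There is a constant $C$, depending only on $n$, such that for every system \eqref{eqn:group} as above the conclusions of Theorem~\ref{thm:loop} hold in each of the following cases.
\begin{enumerate}[(i)]
\item The control $u$ is recurrent and $T$ is large enough, depending on the system and on $u$.
\item The control $u$ is $\tau$-periodic and $T\geq C\tau/\gamma$. Here $\gamma$ is the least distance between distinct eigenvalues of $\Ad_{g(\tau)}$, and $\gamma=2$ if there is only one eigenvalue.
\item The control $u$ is constant and $T>C/\gamma$. Here $\gamma$ is the least distance between distinct eigenvalues of $\ad(A+\sum_iu_iB_i)$, and $\gamma=\infty$ if there is only one eigenvalue.
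\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $u(\cdot+t_k)\to u$. Passing to a subsequence, we may assume that $g(t_k)\to h$. Then $Y_i(t+t_k)\to\Ad_h^{-1}Y_i(t)$ for every $t$. The span of the limit points of the curves $Y_i(t)$ therefore contains $\Ad_h^{-1}V^1$. It lies in $V^1$, so it equals $V^1$, and Lemma~\ref{lem:rec} gives a regular $r$-loop.

(ii) We lift the problem to a group which depends on the system only through a dimension. Put $R=\Ad_{g(\tau)}^{-1}$, so that $Y_i(t+k\tau)=R^kY_i(t)$. Choose vectors $y_b=Y_{i_b}(t_b)$, for $b=1,\dots,d$ with $d\leq n$ and $t_b\in[0,\tau)$, which span the same space as all $Y_i(t)$ with $t\in[0,\tau)$. Then $V^1$ is spanned by the vectors $R^ky_b$.

The operator $R$ is diagonalizable over $\CC$, and its spectrum $\Lambda$ lies on the unit circle. Let $\mathcal A$ be the real vector space of functions $a\colon\Lambda\to\CC$ with $a(\bar\lambda)=\overline{a(\lambda)}$, with the scalar product $\sum_\lambda a(\lambda)\overline{a'(\lambda)}$. It contains the functions $\chi_k(\lambda)=\lambda^k$, and $|\chi_k|\leq\sqrt n$. The linear map
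$$W:=\mathcal A^d\longrightarrow V^1,\qquad (a_1,\dots,a_d)\longmapsto\sum_ba_b(R)y_b ,$$
is onto. It sends $\chi_k$, placed in the $b$-th summand, to $Y_{i_b}(t_b+k\tau)$. Composing it with $Y\mapsto\hY$, we assign a field $\widehat w$ on $\R^n$ to every $w\in W$.

Let $\mathbb F$ be the simply connected free nilpotent Lie group of step $n$ generated by $W$. By Fact~\ref{fact:priv}(iii), the assignment $w\mapsto\widehat w$ integrates to a transitive right action of $\mathbb F$ on $\R^n$. The orbit map of $0$ is a submersion $\pi\colon\mathbb F\to\R^n$ with
$$\pi(\exp w_1\cdots\exp w_k)=e^{\widehat w_k}\circ\dots\circ e^{\widehat w_1}(0).$$
Fix an orthonormal basis of $\mathcal A$, and hence of $W$. By Lemma~\ref{lem:krener}, there are basis vectors $w_1,\dots,w_L$ such that
\begin{equation}\label{eqn:word}
c\longmapsto\exp(c_1w_1)\cdots\exp(c_Lw_L)
\end{equation}
takes the value $e\in\mathbb F$ at a regular point. Once $W$ is identified with $\R^{\dim W}$, this map can be chosen to depend only on $n$ and on $\dim W\leq n^2$.

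We now imitate a basis vector $w$ by pulses. Let $w$ be the unit vector $a\in\mathcal A$ placed in the $b$-th summand. Given a block of $K$ consecutive integers $k$, define the real numbers
$$\alpha_k=\frac1K\sum_{\lambda\in\Lambda}a(\lambda)\lambda^{-k}.$$
Then $\sum_k|\alpha_k\chi_k|\leq n$. For distinct $\lambda,\lambda'\in\Lambda$, any sum of consecutive powers of $\lambda'/\lambda$ has modulus at most $2/\gamma$. Hence for every initial segment $I$ of the block
$$\Big|\sum_{k\in I}\alpha_k\chi_k-\frac{|I|}{K}\,a\Big|\leq\frac{2n}{\gamma K}.$$
So the polygonal line with edges $\alpha_k\chi_k$, in the $b$-th summand, has length at most $n$ and is uniformly $2n/(\gamma K)$-close to the segment from $0$ to $w$. Iterated integrals are continuous under uniform convergence of paths of bounded length, as one sees by induction and integration by parts. Therefore the ordered product $f=\prod_k\exp(\alpha_k\chi_k)\in\mathbb F$ tends to $\exp w$ as $\gamma K\to\infty$, at a rate depending only on $n$.

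Apply this to $w_1,\dots,w_L$, using $L$ consecutive blocks which fill $\{0,\dots,LK-1\}$, and call the resulting elements $f_1,\dots,f_L$. Multiplying all the numbers $\alpha_k$ of a block by $c\in\R$ replaces $f$ by $\Delta_cf$, where $\Delta_c$ is the dilation of $\mathbb F$. The map
$$c\longmapsto(\Delta_{c_1}f_1)\cdots(\Delta_{c_L}f_L)$$
tends to \eqref{eqn:word} in $C^1_{loc}$. So it takes the value $e$ at a regular point as soon as $\gamma K\geq C'$, where $C'$ depends only on $n$.

Its composition with $\pi$ factors through a map $\Pi$ as in Lemma~\ref{lem:pulses}, with one pulse in each of the first $LK$ periods. Thus $\Pi$ has a regular zero, and there is a regular $r$-loop of length $LK\tau$. Since $\gamma\leq2$, the choice $K=\lceil C'/\gamma\rceil$ gives $LK\leq C/\gamma$ for a suitable $C=C(n)$.

(iii) A constant control is $\tau$-periodic for every $\tau>0$. Let $\gamma_\tau$ be the gap defined in (ii). Then $\gamma_\tau/\tau\to\gamma$ as $\tau\to0$, so (ii) applies with a small $\tau$.
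\end{proof}

\paragraph{Traps in quantum control}
Consider an $N$-level system $i\dot U=(H_0+\sum_ku_kH_k)U$ with $U(0)=I$. The global phase is irrelevant, so we take the Hermitian matrices $H_k$ traceless. The system is \emph{controllable} if $iH_0,\dots,iH_l$ generate $\mathfrak{su}(N)$.

Let $\mathcal J$ be a continuous function on $SU(N)$ whose local maxima are all global. This is the case for the expectation $\tr(OU\rho U^*)$ of an observable and for the gate fidelity $|\tr(W^*U)|^2$, see \cite{Bro91,dFS}. A \emph{trap} at time $T$ is a local maximum of $\mathcal J\circ\End^T$ which is not a global one.

\begin{cor}\label{cor:traps}
Consider a controllable $N$-level system and a recurrent control $u$. For all large $T$, the restriction of $u$ to $[0,T]$ is not a trap for any objective $\mathcal J$ as above.

If $u$ is constant, this holds for $T>C/\gamma$. Here $C$ depends only on $N$, and $\gamma$ is the least distance between distinct Bohr frequencies, that is, between distinct numbers among the differences of eigenvalues of $H_0+\sum_ku_kH_k$, zero included.
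\end{cor}
\begin{proof}
By Theorem~\ref{thm:group}, the restriction of $\End^T$ to $u+E$ is open at $u$. If $u$ is a local maximum, even only on $u+E$, then $U(T)$ is a local maximum of $\mathcal J$, hence a global one.
\end{proof}

\begin{rem}
In \cite[Example 3.3]{dFS} one has $H_0=\operatorname{diag}(1+\eps,1,2,2)$, so that $\gamma=\eps$ for small $\eps$, and the system stays controllable as $\eps\to0$. It is shown there that at time $T=\pi/\eps$ the zero control is a non-global local maximum of a transition probability on every finite-dimensional space of controls. Thus the order $1/\gamma$ in Corollary~\ref{cor:traps} cannot be improved.
\end{rem}

\subsection{Local controllability at an equilibrium}\label{ssec:equilibria}

\paragraph{The linear test at real eigenvalues}
Let $M=\R^n$, $q_0=0$, $X_0(0)=0$ and $u=0$. Put $A=\D_0X_0$, and let $B$ be the matrix with columns $X_1(0),\dots,X_l(0)$. Then $V^1=\sum_k\operatorname{Im}A^kB$. The eigenvalues of $A$ on $\R^n/V^1$ are called \emph{uncontrollable}. They are the numbers $\lambda$ at which the Hautus test $\operatorname{rank}(A-\lambda I,B)=n$ fails.

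\begin{thm}\label{thm:hautus}\leavevmode
\begin{enumerate}[(i)]
\item Assume \eqref{eqn:rc}. Suppose that the uncontrollable eigenvalues, counted with multiplicity, form $p\geq1$ pairs $\alpha\pm i\beta$, each with $\beta\geq\omega>0$. Then the conclusions of Theorem~\ref{thm:loop}, and in particular local controllability, hold for every
$$T>T_p:=(3\cdot2^{p-1}-2)\,\frac{\pi}{\omega}.$$
\item Let $(A,B)$ be a pair with $B\neq0$ and with a real uncontrollable eigenvalue. Then there is a polynomial system with linearization $(A,B)$ which satisfies \eqref{eqn:rc} and is not locally controllable in any time.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $A_j$ be the operator induced by $A$ on $V^j/V^{j-1}$, so that $L_j(\theta)=e^{\theta A_j}$. The map $\hE_1$ is linear and onto in every positive time. So zero is a regular $1$-loop of arbitrarily small length.

Let $j\geq2$ and suppose that we have a regular $(j-1)$-loop. By Lemma~\ref{lem:step}(i), we get a $j$-vertical control $v$ at the price of an arbitrarily small increase of the length. Take a pair $\alpha\pm i\beta$ of eigenvalues of $A_j$. Let $\theta$ be the least odd multiple of $\pi/\beta$ which is not smaller than the length of $v$, and replace $v$ by
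$$v+e^{\alpha\theta/j}S_\theta v .$$
By Lemma~\ref{lem:step}(ii) the new control is $j$-vertical, and its end-point is the old one multiplied by $f(A_j)$, where $f(\lambda)=1+e^{\theta(\alpha-\lambda)}$. The function $f$ vanishes at $\alpha\pm i\beta$.

Repeat this operation for all pairs of eigenvalues of $A_j$, counted with multiplicity. The product of the resulting functions $f$ is an entire function divisible by the characteristic polynomial of $A_j$. So it annihilates $A_j$, and we arrive at a regular $j$-loop.

Going from $j=2$ to $j=r$, we perform the operation exactly $p$ times. Apart from arbitrarily small terms, the first operation produces a length of at most $\pi/\omega=T_1$. Each later one turns a length $\ell$ into a length of at most $2\ell+2\pi/\omega$. Since $T_{k+1}=2T_k+2\pi/\omega$, there are regular $r$-loops of every length greater than $T_p$.

(ii) There is a real covector $\phi\neq0$ with $\phi A=\lambda\phi$ and $\phi B=0$. Choose a non-zero column $b$ of $B$, a linear function $y$ with $y(b)=1$, and a basis $e_1,\dots,e_n$ of $\R^n$ with $\phi(e_k)>0$. Let $X_1,\dots,X_l$ be the constant fields given by the columns of $B$, and put
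$$X_0(x)=Ax+\sum_{k=1}^ny(x)^{2k}e_k .$$
Then $(\ad b)^{2k}X_0(0)=(2k)!\,e_k$, so \eqref{eqn:rc} holds. Along every trajectory $\frac{\dd}{\dd t}\phi(x)\geq\lambda\phi(x)$. Hence no point with $\phi(x)<0$ is reachable from the origin.
\end{proof}

For analytic systems \eqref{eqn:rc} is necessary for local controllability at an equilibrium, by the Hermann--Nagano theorem, see \cite[Chapter 3]{Cor07}. So for analytic systems with no real uncontrollable eigenvalue, \eqref{eqn:rc} is \emph{equivalent} to local controllability in large time.

\begin{example}[A Martinet-type system, part 3]\label{ex:3}
In Example~\ref{ex:1} with $\lambda=i\omega$ we have $p=1$, so the system is locally controllable in every time $T>\pi/\omega$. Starting from the origin,
$$z(T)=\int_0^Te^{i\omega(T-t)}x(t)^d\,\dd t ,$$
and this has a non-negative imaginary part if $T\leq\pi/\omega$. Thus the bound $T_1$ is optimal.
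\end{example}

\paragraph{Linear drifts for which the rank condition is enough}
Theorems~\ref{thm:rec} and~\ref{thm:hautus} rest on two different mechanisms. For linear drifts and $n\geq3$, together they give a complete answer.

\begin{thm}\label{thm:linear}
Let $n\geq3$ and let $A$ be a real $n\times n$ matrix. The following conditions are equivalent.
\begin{enumerate}[(a)]
\item Every smooth system $\dot x=Ax+\sum_iu_iX_i(x)$, with any number of controls, which satisfies \eqref{eqn:rc} at the origin is locally controllable there in large time.
\item The matrix $A$ has no real eigenvalue, or it is similar to a skew-symmetric matrix.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (b). If $A$ has no real eigenvalue, apply Theorem~\ref{thm:hautus}, or the classical linear test when $V^1=\R^n$. If $A$ is similar to a skew-symmetric matrix, then $P^t=e^{tA}$ stays in a compact group, and Theorem~\ref{thm:rec} applies.

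Suppose that (b) fails. In suitable linear coordinates $(z,y)\in\R\times\R^{n-1}$ the drift reads
$$\dot z=\lambda z,\qquad \dot y=A'y+zb .$$
Given a polynomial $h(y)$ with $h(0)=0$, take the control fields $X_k=\pa_{y_k}+(\pa_{y_k}h)\,\pa_z$ for $k=1,\dots,n-1$. Put $\zeta=z-h(y)$. In the coordinates $(\zeta,y)$ we have $X_k=\pa_{y_k}$ and
$$\dot\zeta=\big(\lambda-\D_yh[b]\big)\zeta+f(y),\qquad\text{where}\quad f=\lambda h-\D_yh[A'y]-h\,\D_yh[b].$$
Suppose that $f$ is a non-zero polynomial which does not change sign near $0$. Some derivative of $f$ at $0$ is non-zero, so \eqref{eqn:rc} holds. On the other hand, $\zeta$ has only one sign along trajectories which start at the origin and stay near it. This excludes local controllability in any time. It remains to find such an $h$. There are three cases.

\emph{Case 1: $\lambda\neq0$, or $A'$ has an eigenvalue off the imaginary axis.} Choose a complex linear form $\eta\neq0$ with $\eta A'=\nu\eta$, and an integer $k\geq1$, such that $\lambda\neq2k\re\nu$. For $h=|\eta|^{2k}$ we get
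$$f=|\eta|^{2k}\big(\lambda-2k\re\nu+O(|y|)\big).$$

\emph{Case 2: $\lambda=0$, and $A'$ has imaginary spectrum but is not semisimple.} There are complex linear forms $\eta\neq0$ and $\eta'$ with $\eta A'=i\beta\eta$ and $\eta'A'=i\beta\eta'+\eta$, where $\beta\in\R$. Put $h=|\eta|^2\re(\bar\eta\eta')$. Then $\D_yh[A'y]=|\eta|^4$ and $h\,\D_yh[b]=O(|\eta|^5)$, so $f=-|\eta|^4(1+O(|y|))$.

\emph{Case 3: $\lambda=0$, and $A'$ is semisimple with imaginary spectrum.} Replacing $y$ by $y+zc$ replaces $b$ by $b-A'c$. So we may assume that $A'b=0$. Then $b\neq0$, since otherwise $A$ would be similar to a skew-symmetric matrix. Choose a real linear form $\eta_0$ with $\eta_0A'=0$ and $\eta_0(b)=1$. As $n\geq3$, the space $\R^{n-1}/\R b$ is non-zero. Hence there is a complex linear form $\eta\neq0$ with $\eta A'=i\beta\eta$ and $\eta(b)=0$. For $h=|\eta|^2(1+\eta_0)$ we get $f=-|\eta|^4(1+\eta_0)$.
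\end{proof}

\subsection{Closed abnormal trajectories}\label{ssec:abnormal}

We return to the control-linear setting of \cite{JoSi}, where the failure of openness is the source of necessary conditions for optimality. Read backwards, Theorem~\ref{thm:per} restricts the dynamics near a closed trajectory along which openness fails forever.

\begin{cor}
Let $X_0=0$, let $X_1,\dots,X_l$ be bracket-generating, and let $(q,u)$ be $\tau$-periodic. Suppose that $\End^T$ is not open at $u$ for any $T$. Then there is an even $m\geq2$ such that:
\begin{enumerate}[(i)]
\item the trajectory is not recurrent of order $m$;
\item there is a non-zero Pontryagin covector $\phi(t)=\phi_0\circ(\D_{q_0}P^t)^{-1}$ which annihilates all brackets of $X_1,\dots,X_l$ of length less than $m$ along $q$, and which satisfies $\phi(t+\tau)=\rho\,\phi(t)$ for some $\rho>0$.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:per} with $m=0$, some $L_j(\tau)$ with $j$ even has a positive eigenvalue. Let $m$ be the largest such $j$. The same theorem then gives (i). The positive eigenvalue of $L_m(\tau)$ is also an eigenvalue of $\D_{q_0}P^\tau$ on $\T_{q_0}M/V^{m-1}$. Let $\phi_0$ be a corresponding real eigencovector. Since $(P^t)^*$ preserves Lie brackets and $\phi_0$ annihilates $V^{m-1}$, we obtain (ii).
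\end{proof}

\paragraph{Open questions}
We have not made the constant $C$ of Theorem~\ref{thm:group} explicit, and we do not know whether it can be taken polynomial in the dimension. The time in that theorem depends on the control, and we claim no bound valid for all controls at once. We also do not know whether the exponential growth of $T_p$ in Theorem~\ref{thm:hautus} is necessary.

\end{document}
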